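# Eigenvalue rigidity for the sum of arbitrarily many Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a sum of independent Wishart matrices with unequal covariances is usually approximated by the solution of a self-consistent equation. We bound the error of this approximation for any number of real or complex summands with arbitrary covariance matrices. In dimension $n$, with $N$ degrees of freedom in total, the eigenvalue counting function is predicted within $C\kappa\log^2(n+N)$, with high probability and uniformly on the real line. Here $C$ is absolute and $\kappa$ is a scale-free measure of how much the covariances differ. It is at most the number of distinct covariances, and at most their largest condition number. For every family of covariances, the worst expected error over rescalings and common linear transformations is at least $\kappa/C$. A bound with quadratic dependence on $\kappa$ holds for independent non-Gaussian vectors whose quadratic forms satisfy a variance inequality.

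## I. Introduction

A Wishart matrix describes the sample covariance of one Gaussian population. When data are pooled from several populations, or several users transmit through differently correlated channels, one meets sums of Wishart matrices with unequal covariances. The number of summands is often as large as the dimension, since every observation or user may have its own covariance.

Kumar [1] obtained the exact eigenvalue density for two complex summands when one covariance is a multiple of the identity. He asked whether arbitrary covariances and more than two summands could be treated, and whether some structure underlies the general case. Akemann, Checinski and Kieburg [2] gave a supersymmetric representation for two arbitrary covariances. Several summands with scalar covariances were treated in [3].

In general one uses a *deterministic equivalent*, a measure defined by a system of Marchenko–Pastur equations [4–7]. Its accuracy down to the scale of the eigenvalue spacing is known under structural assumptions. For a common bounded covariance it was proved on regular spectral domains by Knowles and Yin [8]. Fan, Ma, Paquette and Wang [9] extended this to vectors with concentrated quadratic forms. Variance profiles are treated in [10], and entries with decaying correlations in [11]. Results on polynomials in random matrices [12–14] concern a fixed number of random matrices.

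In this work we allow any number of summands. We assume neither bounds on the covariances nor regularity of the spectrum, and the covariances need not commute. We show that one quantity $\kappa$ controls the error of the deterministic equivalent, and determines its worst case up to a squared logarithm.

The proof replaces deterministic terms by random ones, one at a time. Each new term receives a complex weight that cancels the error accumulated in its own equation. Errors are therefore not amplified, and no quantitative stability estimate for the equations is needed.

Several ingredients have precedents. Interpolation between random and free models appears in [15], and resolvent martingales in [16]. Adaptive weights, and the replacement of a random rank-one term by a multiple of its mean, are used in [17,18]. The quantity $\kappa$ is a worst-case total sensitivity in the sense of [19], and a related parameter governs the sparsification of positive matrices [20]. Lemma 2 extends an inequality of Pleijel [21] to several variables.

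## II. The sum of Wishart matrices and its deterministic equivalent

Let $\Sigma_1,\dots,\Sigma_N$ be nonzero positive semidefinite $n\times n$ matrices. Let $x_j=\Sigma_j^{1/2}\xi_j$, where the $\xi_j$ are independent and $\mathbb E\,\xi_j\xi_j^\dagger=1$. We study
$$H=A+\sum_{j=1}^N s_jx_jx_j^\dagger, \tag{1}$$
where $A$ is deterministic and Hermitian, and $s_j=\pm1$ are fixed signs.

In the *Wishart case*, the $\xi_j$ are standard complex Gaussian vectors, or standard real Gaussian vectors with real $\Sigma_j$. Taking $A=0$ and $s_j=1$ gives every sum of independent central Wishart matrices with $N$ degrees of freedom in total.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\operatorname{Im}X=(X-X^\dagger)/2i$. The letter $C$ denotes absolute constants. Logarithms are principal, with $\log(-1)=i\pi$.

If $\operatorname{Im}X\le-\Gamma<0$ and $R=X^{-1}$, then $\operatorname{Im}R=-R(\operatorname{Im}X)R^\dagger=-R^\dagger(\operatorname{Im}X)R$. Consequently
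$$R\Gamma R^\dagger\le\operatorname{Im}R,\qquad R^\dagger\Gamma R\le\operatorname{Im}R,\qquad\|\Gamma^{1/2}R\Gamma^{1/2}\|\le1. \tag{2}$$

The following lemma is of a standard type, compare [5,7]. It is proved in the Appendix, as are Lemmas 2 and 3.

**Lemma 1.** *Let $\operatorname{Im}M<0$, and let $u_j\ne0$ with $\operatorname{Im}u_j\ge0$. The system*
$$G=\Big(M+\sum_jw_j\Sigma_j\Big)^{-1},\qquad \frac1{w_j}=u_j+\operatorname{tr}\Sigma_jG \tag{3}$$
*has exactly one solution with all $\operatorname{Im}w_j<0$. It satisfies $|u_jw_j|\le1+\sqrt n$ and depends analytically on $(M,u)$.*

Take $M=A-z$ with $\operatorname{Im}z>0$, and $u=s$. Then $\operatorname{tr}G(z)$ has positive imaginary part, and $-z\operatorname{tr}G(z)\to n$ as $z\to i\infty$. Hence
$$\operatorname{tr}G(z)=\int\frac{d\mu(\lambda)}{\lambda-z}$$
for a positive measure $\mu$ of mass $n$. This is the deterministic equivalent. If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $H$, its error is
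$$d(H)=\sup_{x\in\mathbb R}\big|\#\{k:\lambda_k\le x\}-\mu((-\infty,x])\big| .$$

For weights $p_j\ge0$, define
$$\ell_j(p)=\min\Big\{\ell\ge0:\ p_j\Sigma_j\le\ell\sum_ip_i\Sigma_i\Big\},\qquad \kappa=\sup_p\sum_j\ell_j(p). \tag{4}$$
Thus $\ell_j(p)$ is the largest share of the variance that the $j$th term contributes in any direction.

Summing the defining inequalities gives $\kappa\ge1$, and bounding operator norms by traces gives $\kappa\le n$. The value of $\kappa$ does not increase on passing to a subfamily, or on replacing each $\Sigma_j$ by $p_jT\Sigma_jT^\dagger$.

A useful bound is the following. Suppose that $P_1,\dots,P_K\ge0$ and $\alpha_{jk}\ge0$. Then
$$\sum_k\alpha_{jk}P_k\le\Sigma_j\le b\sum_k\alpha_{jk}P_k\ \text{ for all }j\quad\Longrightarrow\quad\kappa\le bK. \tag{5}$$
Indeed, with $\beta_k=\sum_ip_i\alpha_{ik}$ we have $\beta_kP_k\le\sum_ip_i\Sigma_i$. Hence $\ell_j(p)\le b\sum_{k:\beta_k>0}p_j\alpha_{jk}/\beta_k$, and we sum over $j$.

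In particular, $\kappa\le K$ for $K$ Wishart summands with arbitrary covariances. Also $\kappa\le b$ for any number of summands whose covariances have condition number at most $b$.

## III. Statistics of eigenvalues

The main result is the following.

**Theorem 1.** *In the Wishart case, for every $t\ge\log(n+N)$,*
$$\mathbb P\big(d(H)>C\kappa t^2\big)\le e^{-t}.$$

Gaussianity can be dropped at the price of a second power of $\kappa$.

**Theorem 2.** *Suppose that, for some $\nu\ge1$, all $j$ and all complex matrices $Y$,*
$$\mathbb E\,|\xi_j^\dagger Y\xi_j-\operatorname{tr}Y|^2\le\nu\|Y\|_2^2 . \tag{6}$$
*Then, for every $t\ge\log(n+N)$,*
$$\mathbb P\big(d(H)>C\kappa t(\nu\kappa+t)\big)\le e^{-t}.$$

Eq. (6) holds for independent centred coordinates with bounded fourth moments, and it allows dependent coordinates. In the Wishart case we take $\nu=2$.

The factor $\kappa$ in Theorem 1 is necessary for every family of covariances, in the following sense.

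**Theorem 3.** *In the Wishart case, let $H_{p,T}=\sum_jp_jTx_jx_j^\dagger T^\dagger$, where $p_j\ge0$ and $T$ is an $n\times n$ matrix, real in the real case. Vanishing terms are omitted. Then*
$$\kappa/C\ \le\ \sup_{p,T}\mathbb E\,d(H_{p,T})\ \le\ C\kappa\log^2(n+N).$$

A bound $d(H)\le E$ controls the number of eigenvalues in every interval within $2E$. It also gives
$$|\operatorname{tr}(H-z)^{-1}-\operatorname{tr}G(z)|\le\frac{\pi E}{\operatorname{Im}z},\qquad \hat\lambda_{k-E}\le\lambda_k\le\hat\lambda_{k+E},$$
where $\hat\lambda_a=\inf\{x:\mu((-\infty,x])\ge a\}$. For bounded $\kappa$, these are the averaged local law and eigenvalue rigidity with logarithmic losses. They hold throughout the spectrum, including edges and cusps.

### An interpolating potential

Fix $z$ with $\operatorname{Im}z>0$. For $J\subset\{1,\dots,N\}$ and $u$ as in Lemma 1, solve Eq. (3) for the indices outside $J$, with
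$$M=A-z+\sum_{j\in J}x_jx_j^\dagger/u_j .$$
Set
$$V_J(u)=\operatorname{tr}\log G^{-1}+\sum_{j\in J}\log u_j+\sum_{j\notin J}(u_jw_j-1-\log w_j). \tag{7}$$
The right side is stationary in $w$, by Eq. (3). Therefore
$$\partial_jV_J=w_j\quad(j\notin J),\qquad \partial_jV_J=\frac1{u_j+x_j^\dagger G^{(j)}x_j}\quad(j\in J), \tag{8}$$
where $G^{(j)}=(G^{-1}-x_jx_j^\dagger/u_j)^{-1}$. All these derivatives have nonpositive imaginary part.

For a finite measure $\rho$, put $h_\rho(z)=-\pi^{-1}\int\arg(\lambda-z)\,d\rho(\lambda)$. This is the Poisson smoothing of its distribution function. Let $\mu_H=\sum_k\delta_{\lambda_k}$. We have
$$\operatorname{Im}V_\emptyset(s)-\operatorname{Im}V_{\{1,\dots,N\}}(s)=\pi\big(h_{\mu_H}(z)-h_\mu(z)\big). \tag{9}$$
Indeed, $\partial_zV_\emptyset(s)=-\operatorname{tr}G(z)$, and the limit $z\to i\infty$ gives $\operatorname{Im}V_\emptyset(s)=-\pi h_\mu+\sum_j\arg s_j$. The corresponding formula for $\mu_H$ is immediate from Eq. (7).

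The next lemma lets us evaluate the potential at complex weights.

**Lemma 2.** *Let $V$ be analytic on $\{\operatorname{Im}u_j>0\text{ for all }j\}$ and continuous up to $s$, with $\operatorname{Im}\partial_jV\le0$. If $\theta_j>0$ and $|u_j-s_j-i\theta_j|\le\theta_j/2$ for all $j$, then*
$$\Big|\operatorname{Im}\Big[V(s)-V(u)+\sum_j(u_j-s_j)\partial_jV(u)\Big]\Big|\le C\sum_j\theta_j|\operatorname{Im}\partial_jV(u)|.$$

### Revealing a fraction of the vectors

Let $L\ge1$. Put $D=C_0L$ for Theorem 1, and $D=C_0(\nu\kappa+L)$ for Theorem 2. The absolute constants $C_0\ge32$ and $\delta\le1/16$ are chosen in Step 3. The constants $C$ in Steps 1–3 do not depend on them.

**Proposition.** *Let $J$ contain each index independently with probability $1-e^{-\delta}$, independently of the vectors. With probability at least $1-C(n+N)e^{-L}$,*
$$|\operatorname{Im}V_J(s)-\operatorname{Im}V_\emptyset(s)|\le CD\kappa .$$

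*Proof.* **Step 1: choice of the imaginary parts.** For $\theta\in[0,\infty)^N$, solve Eq. (3) with $M=A-z$ and $u=s+i\theta$. Define
$$g_j=\operatorname{tr}\Sigma_jG,\qquad c_j=-\operatorname{Im}w_j=|w_j|^2(\theta_j+\operatorname{Im}g_j),$$
$$\eta=\operatorname{Im}z+\sum_jc_j\Sigma_j,\qquad Q=\sum_j|w_j|^2\theta_j\Sigma_j,\qquad\sigma_j=\|\eta^{-1/2}\Sigma_j\eta^{-1/2}\|.$$
Then $Q\le\eta$, and Eq. (4) gives $\sum_jc_j\sigma_j\le\kappa$. We choose $\theta$ so that
$$\theta_j=D\sigma_j+\tfrac14\|\Sigma_j^{1/2}GQ^{1/2}\|_2^2+\tfrac14\|Q^{1/2}G\Sigma_j^{1/2}\|_2^2 . \tag{10}$$
The right side is positive and continuous in $\theta$. By Eq. (2) it is at most $(D+1)\operatorname{tr}\Sigma_j/\operatorname{Im}z$. Brouwer's theorem therefore supplies a solution.

Multiply Eq. (10) by $c_j$ and sum. Eq. (2) gives
$$\sum_jc_j\theta_j\le D\kappa+\tfrac12\operatorname{tr}(Q\operatorname{Im}G)\le D\kappa+\tfrac12\sum_jc_j\theta_j .$$
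Since also $c_j\le|w_j|\le1/\theta_j$, we obtain
$$\sum_jc_j\theta_j\le2D\kappa,\qquad c_j\sigma_j\le|w_j|\sigma_j\le1/D. \tag{11}$$
All quantities of this step now remain fixed.

**Step 2: the process.** Give each index an independent exponential clock of rate one, and run the clocks until time $\delta$. Let $J$ be the set of indices whose clocks have rung. Each $j\in J$ carries a weight $u_j$, and we put
$$R=\Big(A-z+\sum_{j\notin J}w_j\Sigma_j+\sum_{j\in J}x_jx_j^\dagger/u_j\Big)^{-1}.$$
Initially $R=G$. When clock $j$ rings, we first set
$$S=(R^{-1}-w_j\Sigma_j)^{-1},\qquad u_j=1/w_j-\operatorname{tr}\Sigma_jS, \tag{12}$$
and then reveal $x_j$.

The matrix $R$ is the upper left block of $\mathbf R=\mathbf M^{-1}$, where
$$\mathbf M=\begin{pmatrix}A-z+\sum_{j\notin J}w_j\Sigma_j&X_J\\X_J^\dagger&-\operatorname{diag}(m_j)\end{pmatrix}.$$
For $j\in J$, the $j$th column of $X_J$ is $x_j$ and $m_j=u_j$. Otherwise the column is zero and $m_j=1/w_j$. We write $\mathbf R_{jj}$ for the diagonal entries of the lower block. We also track
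$$\Psi=\operatorname{tr}\log R^{-1}+\sum_{j\in J}\big(\log u_j-(u_j-s_j)w_j\big)+\sum_{j\notin J}(s_jw_j-1-\log w_j),$$
$$\Phi_k=\|\Sigma_k^{1/2}RQ^{1/2}\|_2^2,\qquad\Phi_k'=\|Q^{1/2}R\Sigma_k^{1/2}\|_2^2.$$

Call a state *good* if the following conditions hold, the third being imposed only for Theorem 1:

1. $\sum_{j\in J}c_j\Sigma_j\le\eta/2$.
2. $|\operatorname{tr}\Sigma_kR-g_k|\le\theta_k/4$ for all $k$.
3. $\Phi_k,\Phi_k'\le5\theta_k$ for all $k$.

The initial state is good, and has $\Phi_k,\Phi'_k\le4\theta_k$ by Eq. (10). We freeze the process when it first arrives in a state that is not good.

Let $\Gamma=(\eta/4)\oplus\operatorname{diag}(\theta_j/2)$ and $\|\mathbf B\|_\Gamma=\|\Gamma^{-1/2}\mathbf B\Gamma^{-1/2}\|$. Write $\Delta_j$ for the change caused by the ringing of clock $j$.

**Lemma 3.** *Consider a good state of the process and an index $j\notin J$. Expectations are over $\xi_j$, and the test matrices below do not depend on $\xi_j$.*

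*(a) The weight in Eq. (12) satisfies $|u_j-s_j-i\theta_j|\le\theta_j/2$.*

*(b) Let $\mathbf B=B\oplus\operatorname{diag}(b_k)$ with $\|\mathbf B\|_\Gamma\le1$. Both $\Delta=\operatorname{tr}\mathbf B\Delta_j\mathbf R$ and $\Delta=\Delta_j\operatorname{Im}\Psi$ satisfy*
$$|\Delta|\le C\ \text{ for every }\xi_j,\qquad|\mathbb E\Delta|+\mathbb E|\Delta|^2\le C\nu c_j\sigma_j .$$

*(c) In the Wishart case, let $\|B_1B_2\oplus0\|_\Gamma\le\beta$ and $\Delta=\operatorname{tr}B_1B_2\Delta_jR$. Then*
$$|\mathbb E\Delta|+\beta^{-1}\mathbb E|\Delta|^2\le C|w_j|^2\theta_j\,\|\Sigma_j^{1/2}RB_1\|_2\,\|B_2R\Sigma_j^{1/2}\|_2, \tag{13}$$
$$\mathbb E\|B_2(\Delta_jR)B_1\|_2^2\le C|w_j|^2\,\|\Sigma_j^{1/2}RB_1\|_2^2\,\|B_2R\Sigma_j^{1/2}\|_2^2. \tag{14}$$

**Step 3: the process does not freeze.** Suppose that a function $F$ of the state has jumps bounded by $\beta$. Suppose also that, in every good state,
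$$\sum_{j\notin J}\big(|\mathbb E\Delta_jF|+\beta^{-1}\mathbb E|\Delta_jF|^2\big)\le\alpha .$$
Then, with probability at least $1-4e^{-L}$,
$$\sup_{\tau\le\delta}|F_\tau-F_0|\le2(\alpha\delta+\beta L). \tag{15}$$
For real $F$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ shows that $\exp[(\pm(F_\tau-F_0)-\alpha\tau)/\beta]$ is a supermartingale. The maximal inequality, applied to real and imaginary parts, gives Eq. (15).

For condition 1 we use the matrix Chernoff inequality [22]. If independent $n\times n$ matrices satisfy $0\le X_j\le r$ and $\|\sum\mathbb EX_j\|\le m\le a$, it states that
$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge a\Big)\le n(em/a)^{a/r}.$$
Take $X_j=c_j\eta^{-1/2}\Sigma_j\eta^{-1/2}$ if clock $j$ rings by time $\delta$, and $X_j=0$ otherwise. With $r=1/D$, $m=\delta$ and $a=1/2$, condition 1 holds throughout, except with probability $ne^{-D/2}\le ne^{-L}$.

For Theorem 2, note that $\|\Sigma_k\oplus0\|_\Gamma=4\sigma_k$. By Lemma 3(b), Eq. (15) applies to $\operatorname{tr}\Sigma_kR$ with $\beta=C\sigma_k$ and $\alpha=C\nu\kappa\sigma_k$. The resulting change is at most $C(\nu\kappa+L)\sigma_k$. This is at most $\theta_k/4$ when $C_0$ is large.

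For Theorem 1, we claim that Eq. (15) applies to each of $\operatorname{tr}\Sigma_kR$, $\Phi_k$ and $\Phi_k'$ with
$$\beta=C\sigma_k,\qquad\alpha=C\theta_k. \tag{16}$$
By Cauchy–Schwarz, the right side of Eq. (13) sums over $j$ to at most
$$C\|Q^{1/2}RB_1\|_2\,\|B_2RQ^{1/2}\|_2 . \tag{17}$$
For $B_1=B_2=\Sigma_k^{1/2}$ this equals $C(\Phi_k\Phi_k')^{1/2}\le C\theta_k$. This proves the claim for $\operatorname{tr}\Sigma_kR$.

Next,
$$\Delta_j\Phi_k=2\operatorname{Re}\operatorname{tr}(QR^\dagger\Sigma_k\Delta_jR)+\|\Sigma_k^{1/2}(\Delta_jR)Q^{1/2}\|_2^2 .$$
In the first term take $B_1=QR^\dagger\Sigma_k^{1/2}$ and $B_2=\Sigma_k^{1/2}$. Since $Q\le\eta$ and $\|\eta^{1/2}R\eta^{1/2}\|\le4$, we have $\|B_1B_2\oplus0\|_\Gamma\le16\sigma_k$. For the same reasons, expression (17) is at most $C\Phi_k$.

For the second term, Lemma 3(b) and duality give $\|\eta^{1/2}(\Delta_jR)\eta^{1/2}\|_1\le C$. The term therefore lies in $[0,C\sigma_k]$. By Eq. (14), its expectations sum to at most
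$$C\sum_j|w_j|^2\Phi_j\|\Sigma_k^{1/2}R\Sigma_j^{1/2}\|_2^2\le C\Phi_k,$$
because $\Phi_j\le5\theta_j$. This proves Eq. (16) for $\Phi_k$. Exchanging left and right proves it for $\Phi_k'$.

Each of the three quantities thus changes by at most $C(\delta\theta_k+L\sigma_k)$. This is at most $\theta_k/4$ when $\delta$ is small and $C_0$ is large.

In both settings, the estimates include the jump at which freezing would occur. Outside an event of probability $C(n+N)e^{-L}$, they show that the state after that jump is good. Hence no freezing occurs.

**Step 4: comparison of the potentials.** Consider
$$\operatorname{Im}\Psi,\qquad F'=\sum_{j\in J}(u_j-s_j)(\mathbf R_{jj}+w_j),\qquad F''=\sum_j\theta_j(\mathbf R_{jj}+w_j).$$
We have $\mathbf R_{jj}=-w_j$ until clock $j$ rings, and $u_j$ is chosen before $x_j$ is revealed. Thus $F'$ and $F''$ start at zero, and their jumps have the form in Lemma 3(b), with $\|\mathbf B\|_\Gamma\le3$. By Eq. (15), all three quantities change by at most $C(\nu\kappa+L)\le CD\kappa$, except with probability $Ce^{-L}$.

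At time zero, Lemma 2 at $u=s+i\theta$ and Eq. (11) give
$$|\operatorname{Im}V_\emptyset(s)-\operatorname{Im}\Psi_0|\le CD\kappa .$$

At time $\delta$, put $u_k=1/w_k-\operatorname{tr}\Sigma_kR$ for $k\notin J$. By condition 2 and Lemma 3(a), the full vector $u$ satisfies the hypothesis of Lemma 2. By construction, the original $w_k$, $k\notin J$, solve the system that defines $V_J(u)$, with $G=R$.

Eq. (8) and the Schur complement formula give $\partial_jV_J(u)=-\mathbf R_{jj}$ for every $j$. Therefore
$$V_J(u)-\sum_j(u_j-s_j)\partial_jV_J(u)=\Psi_\delta+F'_\delta,$$
$$\sum_j\theta_j|\operatorname{Im}\partial_jV_J(u)|=\sum_jc_j\theta_j+\operatorname{Im}F''_\delta\le CD\kappa .$$
A second application of Lemma 2 completes the proof. ∎

### Proof of Theorems 1 and 2

After applying the Proposition, condition on $J$ and the revealed vectors, and absorb $\sum_{j\in J}s_jx_jx_j^\dagger$ into $A$. The remaining vectors keep their joint law, and their parameter (4) is at most $\kappa$. We may therefore apply the Proposition again.

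After $\lceil L/\delta\rceil$ rounds every vector has been revealed, except with probability $Ne^{-L}$. The differences of potentials telescope. By Eq. (9),
$$|h_{\mu_H}(z)-h_\mu(z)|\le CD\kappa L$$
with probability at least $1-CL(n+N)e^{-L}$.

Fix $y>0$. Both functions of $z=x+iy$ increase continuously from $0$ to $n$ as $x$ runs over $\mathbb R$. Take a union bound over the $n-1$ points where $h_\mu$ equals $1,\dots,n-1$. By monotonicity, the estimate then holds for all $x$, with $1$ added to its right side.

No constant depends on $y$, and
$$d(H)\le\liminf_{y\downarrow0}\sup_x|h_{\mu_H}(x+iy)-h_\mu(x+iy)|.$$
Fatou's lemma gives $\mathbb P(d(H)>CD\kappa L)\le CnL(n+N)e^{-L}$. Both theorems follow on taking $L$ to be a large absolute multiple of $t$. ∎

### Proof of Theorem 3

The upper bound follows by integrating the tail in Theorem 1.

For the lower bound, fix an absolute $\epsilon>0$ such that $\mathbb P(|g|>5)\ge4\epsilon$ for a standard real or complex Gaussian $g$. Choose $p$ with $\sum_j\ell_j\ge\kappa/2$, where $\ell_j=\ell_j(p)\le1$. For each $j$ with $\ell_j>0$, put $B_j=p_j\Sigma_j/\ell_j$ and choose $v_j$ such that
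$$v_j^\dagger B_jv_j=1,\qquad\sum_i\ell_i\,v_j^\dagger B_iv_j=1 .$$

Select each such index independently with probability $\epsilon\ell_j/2$. Then discard a selected $j$ if the sum of $v_j^\dagger B_iv_j$ over the other selected indices exceeds $\epsilon$. By Markov's inequality, this has conditional probability at most $1/2$.

Some outcome therefore leaves $k\ge\epsilon\kappa/8$ indices. As $\kappa\le n$, we may discard further indices to ensure $k\le n$. Label them $1,\dots,k$, give them weights $p_j/\ell_j$, and give all other indices weight zero. Let $T$ have rows $v_1^\dagger,\dots,v_k^\dagger$, followed by zeros.

The resulting matrix is $XX^\dagger\oplus0$, where $X$ is $k\times k$. The diagonal entries of $X$ are standard Gaussians, and its off-diagonal part $O$ satisfies $\mathbb E\|O\|_2^2\le\epsilon k$. At most $\|O\|_2^2$ singular values of $O$ exceed $1$. By Weyl's inequalities, the expected number of eigenvalues of $XX^\dagger$ above $10$ is at least $4\epsilon k-\epsilon k$.

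We claim that its deterministic equivalent satisfies $\mu((10,\infty))\le\epsilon k$. Replace each covariance $TB_jT^\dagger$ by $r$ copies of $TB_jT^\dagger\otimes1_r/r$. By Eq. (3) the deterministic equivalent becomes $r\mu$, and by Theorem 1 the expected error is $o(r)$ as $r\to\infty$.

The new data matrix has $k$ diagonal blocks of size $r\times r$, with independent entries of variance $1/r$. Their norms tend to $2$ [23]. The remaining blocks have total expected squared Frobenius norm at most $\epsilon kr$. Hence the expected number of eigenvalues above $10$ is at most $\epsilon kr+o(r)$, which proves the claim.

The expected error at $x=10$ is thus at least $2\epsilon k\ge\epsilon^2\kappa/4$. ∎

## IV. Summary and Discussion

For a sum of independent Wishart matrices, the deterministic equivalent counts the eigenvalues within $C\kappa\log^2(n+N)$ with high probability. Up to the logarithms, $\kappa$ is also the worst expected error over rescalings and common linear transformations. In particular, the normalized spectral distribution is predicted in Kolmogorov distance whenever $\kappa\log^2(n+N)=o(n)$.

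We do not claim that the power of the logarithm is optimal, or that the factor $\kappa^2$ in Theorem 2 is needed. The theorems permit a number of outliers of the order of the error, and they do not describe correlations between neighbouring eigenvalues. It would be interesting to know how $\kappa$ constrains those correlations.

## Appendix

### Proof of Lemma 1

For a solution, write $c_j=-\operatorname{Im}w_j$ and $g_j=\operatorname{tr}\Sigma_jG$. We have $c_j\ge|w_j|^2\operatorname{Im}g_j$. Since $\operatorname{Im}M<0$, Eq. (2) gives
$$|w_j|^2\sum_kc_k\|\Sigma_j^{1/2}G\Sigma_k^{1/2}\|_2^2<c_j, \tag{18}$$
and likewise with $G^\dagger$. The term $k=j$ yields $|w_jg_j|\le\sqrt n$. Hence $|u_jw_j|=|1-w_jg_j|\le1+\sqrt n$.

Two solutions satisfy
$$w_j-w_j'=w_jw_j'\sum_k\operatorname{tr}(\Sigma_jG\Sigma_kG')(w_k-w_k').$$
By Eq. (18) and Cauchy–Schwarz, the linear map on the right is a strict contraction for the norm $\max_k|v_k|/\sqrt{c_kc_k'}$. This proves uniqueness. For $w'=w$, the same map is the derivative of $w\mapsto(1/(u_j+g_j))_j$. The implicit function theorem then gives analyticity.

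If all $\operatorname{Im}u_j>0$, Brouwer's theorem gives a solution in the set $\{\operatorname{Im}w_j\le0,\ |w_j|\le1/\operatorname{Im}u_j\}$. The bound on $|u_jw_j|$ allows passage to the limit for the remaining $u$. In all cases $\operatorname{Im}g_j>0$, so $\operatorname{Im}w_j<0$. ∎

### Proof of Lemma 2

First take $u=u^0=s+i\theta$, and let $f(\zeta)=V(s+\zeta\theta)$. The expression to be bounded is
$$\Big|\int_0^1\operatorname{Re}\big(f'(iy)-f'(i)\big)\,dy\Big|.$$
The function $-f'$ maps the upper half-plane into its closure. Its Nevanlinna measure $\rho$ satisfies $\int d\rho/(1+\lambda^2)\le|\operatorname{Im}f'(i)|$, and
$$|\operatorname{Re}(f'(iy)-f'(i))|\le\int\frac{|\lambda|}{\lambda^2+y^2}\,\frac{d\rho(\lambda)}{1+\lambda^2}\qquad(0<y\le1).$$
Integration in $y$ gives the assertion with constant $\pi/2$.

For general $u$, the function $\zeta\mapsto\partial_jV(u^0+\zeta(u-u^0))$ maps the disc $|\zeta|<2$ into the closed lower half-plane. By the Harnack and Borel–Carathéodory inequalities, its values on $[0,1]$ lie within $C|\operatorname{Im}\partial_jV(u)|$ of $\partial_jV(u)$. Integrate along this segment and use the estimate at $u^0$. ∎

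### Proof of Lemma 3

We drop the index $j$ and put $\ell=c\sigma$. By induction over the jumps, the earlier weights satisfy (a).

Remove $w\Sigma$ from $\mathbf M$, and delete the row and column belonging to $j$. Call the inverse $\mathbf S$; its upper left block is $S$. By condition 1 and Eq. (11), Eq. (2) holds for $\mathbf R$ with $\Gamma$, and for $\mathbf S$ with the corresponding restriction of $\Gamma$.

Let $Y=\Sigma^{1/2}S\Sigma^{1/2}$, $Y_0=\Sigma^{1/2}R\Sigma^{1/2}$ and $\gamma=\operatorname{tr}Y$. Both matrices have norm at most $4\sigma$, so $\|wY\|,\|wY_0\|\le1/8$. The resolvent identity gives
$$S\Sigma^{1/2}=R\Sigma^{1/2}(1+wY),\qquad\Sigma^{1/2}S=(1+wY)\Sigma^{1/2}R, \tag{19}$$
and hence $Y=Y_0(1-wY_0)^{-1}$.

**(a)** Eq. (2) and condition 2 give $\|Y_0\|_2^2\le4\sigma\operatorname{Im}\operatorname{tr}Y_0\le4\sigma/|w|$. Therefore
$$|\gamma-\operatorname{tr}Y_0|\le2|w|\|Y_0\|_2^2\le8\sigma\le\theta/4 .$$
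Since $u-s-i\theta=g-\gamma$, condition 2 proves (a).

**(b)** We now have $\operatorname{Im}\gamma\le\operatorname{Im}(1/w)=c/|w|^2$. Thus
$$|w|^2\|Y\|_2^2\le4\sigma|w|^2\operatorname{Im}\gamma\le4\ell .$$
Put $q=\xi^\dagger Y\xi$ and $\varepsilon=w(q-\gamma)$. Then
$$1+\varepsilon=w(u+q),\qquad\mathbb E\varepsilon=0,\qquad\mathbb E|\varepsilon|^2\le4\nu\ell .$$

Let $\mathbf B'$ be $\mathbf B$ with the index $j$ deleted, and set
$$Z=\Sigma^{1/2}(\mathbf S\mathbf B'\mathbf S)_{\mathrm{ul}}\Sigma^{1/2},\qquad a=\xi^\dagger Z\xi+b_j,$$
where "ul" denotes the upper left block. Eq. (2) and part (a) give
$$\|Z\|\le4\sigma,\qquad\|Z\|_1\le\operatorname{Im}\gamma,\qquad|a|\le\operatorname{Im}(u+q). \tag{20}$$

Block inversion shows that $\Delta=\operatorname{tr}\mathbf B\Delta_j\mathbf R$ satisfies
$$-\Delta=\frac a{u+q}-w\,\mathbb Ea+r,\qquad r=w^2\operatorname{tr}\big(ZY(1+wY)^{-1}\big).$$
Here $|r|\le8|w|^2\sigma\|Z\|_1\le8\ell$. By Eq. (20), each of the three terms has modulus at most $1$. Using $1/(u+q)=w-\varepsilon/(u+q)$, we find
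$$-\Delta=w(a-\mathbb Ea)-\frac{\varepsilon a}{u+q}+r,\qquad
-\mathbb E\Delta=-w\,\mathbb E[\varepsilon(a-\mathbb Ea)]+\mathbb E\frac{\varepsilon^2a}{u+q}+r. \tag{21}$$
Eqs. (6) and (20) give $|w|^2\mathbb E|a-\mathbb Ea|^2\le4\nu\ell$. The two moment bounds now follow from Eq. (21) and Cauchy–Schwarz.

For $\Psi$, the determinant identities give
$$\Delta_j\Psi=\log(u+q)+\log w+w\gamma-\operatorname{tr}\log(1+wY).$$
The branches are checked by continuation from $u=i\infty$ and from $w=0$ in the respective determinant ratios. Since $u+q$ and $w$ lie in opposite half-planes, the first two terms add to the principal value $\log(1+\varepsilon)$. The last two add to $O(|w|^2\|Y\|_2^2)=O(\ell)$. It remains to use
$$|\arg(1+\varepsilon)|\le\min(\pi,C|\varepsilon|),\qquad|\arg(1+\varepsilon)-\operatorname{Im}\varepsilon|\le C|\varepsilon|^2 .$$

**(c)** For Gaussian quadratic forms, $\mathbb E|\varepsilon|^{2m}\le C_m\ell^m$ for each integer $m\ge1$. Also $|1+\varepsilon|\ge|w|\theta/2\ge\ell$. Hence
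$$\mathbb E|1+\varepsilon|^{-m}\le2^m+\ell^{-m}\,\mathbb P(|\varepsilon|>1/2)\le C_m',$$
that is,
$$\mathbb E|u+q|^{-m}\le C_m'|w|^m. \tag{22}$$

By homogeneity assume $\beta=1$, and take $\mathbf B=B_1B_2\oplus0$ in the calculation above. Then $\mathbb E|a|^m\le C_m\|Z\|_1^m$. Hölder's inequality, Eq. (22) and $\ell\le|w|\sigma$ give
$$\mathbb E\Big|\frac{\varepsilon a}{u+q}\Big|^2\le\mathbb E\Big|\frac{\varepsilon^2a}{u+q}\Big|\le C\ell|w|\|Z\|_1\le C|w|^2\sigma\|Z\|_1 .$$
By Wick's formula, $\mathbb E[(q-\gamma)(a-\mathbb Ea)]$ equals $\operatorname{tr}YZ$ in the complex case and $\operatorname{tr}YZ+\operatorname{tr}YZ^{\mathsf T}$ in the real case. Its modulus is at most $8\sigma\|Z\|_1$. Similarly, $\mathbb E|a-\mathbb Ea|^2\le8\sigma\|Z\|_1$. Eq. (21) therefore yields
$$|\mathbb E\Delta|+\mathbb E|\Delta|^2\le C|w|^2\sigma\|Z\|_1 .$$
Now $\sigma\le\theta$ and $\|Z\|_1\le\|\Sigma^{1/2}SB_1\|_2\|B_2S\Sigma^{1/2}\|_2$. Replacing $S$ by $R$ with the aid of Eq. (19) proves Eq. (13).

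Finally,
$$\Delta_jR=S\Sigma^{1/2}\Big[w(1+wY)^{-1}-\frac{\xi\xi^\dagger}{u+q}\Big]\Sigma^{1/2}S .$$
For any matrix $P$ we have $\mathbb E|P\xi|^m\le C_m\|P\|_2^m$. Hölder's inequality together with Eqs. (19) and (22) gives Eq. (14). ∎
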